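# Good Rewards for Bad Universal Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Leike and Hutter (2015) showed that an unfortunate universal Turing machine (UTM) makes the Bayesian agent AIXI fail at bandits, Markov decision processes and sequence prediction. We show that these failures can be removed for all UTMs at once by changing only how the agent is paid. We construct one computable filter that reads the rewards of a task and turns them into sparse binary payments. Under this filter, unmodified AIXI with any UTM and any geometric discount is asymptotically optimal for the task's average reward in every computable finite POMDP, and it predicts every computable sequence with vanishing error rate. The proof amplifies a multiplicative invariance theorem for AIXI. We also construct two utility functions of the reward sequence that work for every UTM. One makes the Bayes-optimal agent weakly asymptotically optimal in all deterministic computable environments. The other gives it regret $\tilde O(\sqrt T)$ in every computable communicating MDP, where the UTM affects only an additive constant.

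## 1 Introduction

Solomonoff induction works on every universal Turing machine (UTM), because the machine affects its error bound only through a constant. The reinforcement learning agent AIXI (Hutter, 2005) was meant to carry this success from prediction to action. It maximizes expected discounted reward under a universal prior. It learns the value of its own policy (Hutter, 2005, Thm. 5.36), and with a horizon of one step it learns every computable sequence (Hutter, 2005, Sec. 6.2.2).

Beyond this, the picture has been negative. Orseau (2010, 2013) proved that AIXI is not weakly asymptotically optimal, even in deterministic computable environments. Leike and Hutter (2015) then asked whether it at least succeeds in sequence prediction, bandits, Markov decision processes (MDPs) and partially observable MDPs (POMDPs). Their *dogmatic prior* makes it fail in all four. They concluded that AIXI has no invariance theorem, and that none of its optimality properties is both nontrivial and independent of the UTM.

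The known remedies abandon either the universal prior (Hutter, 2002) or the Bayes-optimal policy. Those of the second kind use explicit tests of hypotheses (Ryabko and Hutter, 2008), added exploration (Lattimore and Hutter, 2011; Lattimore, 2013; Cohen et al., 2019; Kim and Lee, 2026), optimism (Sunehag and Hutter, 2012) or posterior sampling (Leike et al., 2016). Knowledge-seeking agents (Orseau et al., 2013) keep both ingredients, but do not pursue rewards.

We ask whether a Bayes-optimal agent can be made to solve a task *whatever its universal prior is*. The answer is yes.

In Section 3.1 we show that AIXI obtains a constant fraction of the optimal value, up to a summable error. In Section 3.2 we amplify this with the *aspiration filter*. The filter is deterministic, sees neither actions nor observations, and does not depend on the task, the UTM or the discount rate. It makes AIXI attain every reward rate that remains sustainable (Theorem 5). In Section 4 we deduce that AIXI, paid in this way, succeeds in all four classes above for every UTM. For POMDPs no ergodicity assumption is needed.

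In Section 5 we build the payments into the agent as a utility function. This yields weak asymptotic optimality in the class for which Orseau refuted it (Theorem 12), and regret of order $\sqrt T$ up to logarithms (Theorem 13).

Several ideas are borrowed. Adaptive aspiration levels go back to Simon (1955), and Gilboa and Schmeidler (1996) showed that they can lead a case-based learner to optimal choices. Our update rule is that of Robbins and Monro (1951), and the amplification is in the spirit of boosting (Schapire, 1990). Sorg et al. (2010) design rewards to offset an agent's limitations. O'Donoghue (2018) drives exploration in finite MDPs with an exponential utility over epistemic uncertainty. Wyeth and Hutter (2025) define AIXI for general utility functions. Closest in method are Ebtekar and Cohen (2026), who move AIXI's rewards to the top of their range to make it cautious. We move its values towards zero.

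## 2 Preliminaries and Notation

At step $t$ the agent takes an action $a_t$ and receives a percept $e_t=(o_t,r_t)$, consisting of an observation and a rational reward $r_t\in[0,1]$. The sets of actions and percepts are finite. The history after $t$ steps is $h_t=a_1e_1\dots a_te_t$. A *policy* maps histories to actions. We write
$$R(t,m):=r_{t+1}+\dots+r_{t+m},\qquad \rho:=\liminf_{T\to\infty}R(0,T)/T .$$

An *environment* $\nu$ assigns to each history the probability of its percepts given its actions, with $\nu(h_0)\le1$ and $\sum_e\nu(hae)\le\nu(h)$ for all $h$ and $a$. A *task* $\mu$ is a computable environment for which these are equalities.

A UTM defines a *universal mixture* $\xi$ of all lower semicomputable environments. We use only that $\xi$ is an environment and that for every task $\mu$ there is a $w>0$ with
$$\xi(h)\ge w\,\mu(h)\quad\text{for all }h. \tag{1}$$
For the usual prior, $w=2^{-K(\mu)}$, where $K$ is Kolmogorov complexity on the chosen UTM.

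For a function $f$ of the next $L$ steps, let
$$\nu^\pi[f\mid h]:=\sum_y f(y)\,\frac{\nu(hy)}{\nu(h)},$$
where $y$ ranges over the continuations of $h$ of length $L$ whose actions are chosen by $\pi$. For a discount rate $\gamma\in(0,1)$, the *value* of $\pi$ is
$$V^\pi_\nu(h_t):=(1-\gamma)\sum_{i\ge1}\gamma^{i-1}\,\nu^\pi[r_{t+i}\mid h_t],$$
and $V^*_\nu:=\sup_\pi V^\pi_\nu$. An *AIXI* is a policy $\pi$ with $V^\pi_\xi(h)=V^*_\xi(h)$ for all $h$. "Every AIXI" means every choice of $\xi$, of $\gamma$, and of tie-breaking.

Once a task $\mu$ and a policy $\pi$ are fixed, $\mathbb P$ and $\mathbb E$ refer to their interaction. Define
$$W_t:=\frac{w\,\mu(h_t)}{\xi(h_t)}\in(0,1],\qquad W:=\inf_tW_t,\qquad d_t:=\mathbb E\Big[\ln\frac{W_t}{W_{t-1}}\,\Big|\,h_{t-1}\Big].$$
The next lemma collects standard facts about mixtures.

**Lemma 1 (Comparing $\xi$ and $\mu$).** *For every task $\mu$ and policy $\pi$ the following hold.*

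*(a) $\mathbb P(W<\delta w)\le\delta$ for all $\delta>0$. In particular, $W>0$ almost surely.*

*(b) $d_t\ge0$ and $\mathbb E\sum_td_t\le\ln(1/w)$.*

*(c) For every $[0,1]$-valued function $f$ of the next $L$ steps and every policy $\pi'$,*
$$\xi^{\pi'}[f\mid h_t]\ge W_t\,\mu^{\pi'}[f\mid h_t],$$
$$\xi^\pi[f\mid h_t]\le2\mu^\pi[f\mid h_t]+2\,\mathbb E[d_{t+1}+\dots+d_{t+L}\mid h_t].$$

*Proof.* (a) The process $1/W_t$ is a nonnegative supermartingale with $1/W_0\le1/w$. Apply the maximal inequality.

(b) The number $d_t$ is the relative entropy of a probability vector with respect to a subprobability vector, so it is nonnegative. Moreover, $\mathbb E\sum_{t\le T}d_t=\mathbb E\ln(W_T/W_0)\le\ln(1/w)$.

(c) The first inequality follows from (1). For the second, let $P(y):=\mu(h_ty)/\mu(h_t)$ and $Q(y):=\xi(h_ty)/\xi(h_t)$ on the continuations of length $L$ under $\pi$. Since $\sum Q\le\sum P=1$, Jensen's inequality gives
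$$\sum(\sqrt Q-\sqrt P)^2\le2-2\sum\sqrt{PQ}\le-2\ln\sum\sqrt{PQ}\le\sum P\ln\frac PQ .$$
The right side equals $\mathbb E[d_{t+1}+\dots+d_{t+L}\mid h_t]$. Now multiply $Q\le2P+2(\sqrt Q-\sqrt P)^2$ by $f$ and sum. ∎

## 3 Good Rewards

### 3.1 The Invariance Theorem

The dogmatic prior shows that AIXI's value need not approach the optimum. A multiplicative guarantee nevertheless holds for every UTM.

**Theorem 2 (Multiplicative Invariance).** *For every AIXI $\pi$ and every task $\mu$ there are random variables $\varepsilon_t\ge0$ such that*
$$V^\pi_\mu(h_t)\ge\frac W2\,V^*_\mu(h_t)-\varepsilon_t\quad\text{for all }t,\qquad\text{and}\qquad\mathbb E\sum_{t\ge0}\varepsilon_t\le\frac{\ln(1/w)}{1-\gamma}.$$

*Proof.* Let
$$\varepsilon_t:=(1-\gamma)\sum_{i\ge1}\gamma^{i-1}\,\mathbb E[d_{t+1}+\dots+d_{t+i}\mid h_t]=\sum_{m\ge1}\gamma^{m-1}\,\mathbb E[d_{t+m}\mid h_t].$$
Lemma 1(b) gives the bound on the sum. Applying Lemma 1(c) to each future reward gives
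$$W_tV^*_\mu(h_t)\le V^*_\xi(h_t)=V^\pi_\xi(h_t)\le2V^\pi_\mu(h_t)+2\varepsilon_t.\qquad∎$$

When rewards are frequent, the factor $W/2$ leaves room for terrible behavior. When they are rare, it matters much less. If the next reward is $L$ steps away, the value is of order $\gamma^L$, so losing a constant factor amounts to a constant delay. We therefore want $L\to\infty$. But $L$ must grow slowly, since otherwise the error $\varepsilon_t$ swamps $\gamma^L$. Because the errors are summable, $L=o(\log t)$ is slow enough.

### 3.2 The Aspiration Filter

A *filter* is a computable function $F$ from finite strings of rational rewards to $\{0,1\}$. It turns a task $\mu$ into a task $\mu_F$. In $\mu_F$ the agent observes the percept $e_t$ of $\mu$, and its reward is the *payment* $F(r_1,\dots,r_t)$.

AIXI runs in $\mu_F$ and cares only about payments. It is not told what $F$ is. We judge it by the original rewards, to which $r_t$, $R$ and $\rho$ continue to refer. Since payments are determined by rewards, we identify the possible histories of $\mu$ and $\mu_F$.

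**Definition 3 (Trial).** A *trial* with level $s$, slack $D\ge0$ and length $L$, started after step $t$, *fails* and ends at the first $m\le L$ with
$$R(t,m)<sm-D.$$
If there is no such $m$, it *succeeds* and ends after $L$ steps. Let $q^*(h_t;s,D,L)$ be the largest probability of success that a policy can achieve in $\mu$ after $h_t$.

A trial that runs for $m$ steps has not failed after $m-1$ steps. So whatever its outcome,
$$R(t,m)\ge sm-D-s. \tag{2}$$

**Definition 4 (Sustainable Rate).** A rate $s$ is *sustainable* on an infinite history if there are $p>0$ and $D$ such that $q^*(h_t;s,D,L)\ge p$ for all $L$ and all sufficiently large $t$.

Thus an informed agent who took over at any late time would have some fixed chance of keeping up the rate $s$. The definition concerns only the history that actually occurs, so the task may contain traps.

The *aspiration filter* runs trials back to back and pays $1$ exactly at the last step of each successful trial. Trial $j$ has level $s_j$, slack $k_j$ and length $L_j$, where
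$$k_j:=\lceil\log_2\log_2(j+3)\rceil,\qquad L_j:=k_j^3 .$$
Let $X_j\in\{0,1\}$ indicate its success. The levels are given by $s_1:=0$ and
$$s_{j+1}:=s_j+\eta_j\Big(X_j-\frac1{k_j}\Big),\qquad\eta_j:=\frac1{\lceil j^{2/3}\rceil}. \tag{3}$$

**Theorem 5 (Aspiration Filter).** *Let $\mu$ be any task, and let any AIXI be paid by the aspiration filter. Almost surely, $\rho\ge s$ for every rate $s$ that is sustainable on the resulting history.*

The rule (3) seeks the level at which one trial in $k_j$ succeeds. At a sustainable level, Theorem 2 forces AIXI to succeed in a constant fraction of trials, even if it would like to push the level down. So the level rises. The failures are numerous but cheap: about $k_j$ of them, costing about $k_j$ each, accompany a success that lasts $k_j^3$ steps.

*Proof.* Let trial $j$ start after step $t_j$. Put
$$q_j:=\mathbb P(X_j=1\mid h_{t_j}),\qquad q_j^*:=q^*(h_{t_j};s_j,k_j,L_j).$$

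*Step 1: levels are bounded and trials are long.* If $s_j\le0$, the trial succeeds and the level does not fall. If $s_j>2$, the trial fails because $L_j<s_jL_j-k_j$, and the level does not rise. Each update has size at most $1$, so $s_j\in[-1,3]$ on every reward sequence. A failure after $m$ steps requires $0<3m-k_j$. Hence trial $j$ always lasts at least $k_j/3$ steps.

*Step 2: AIXI succeeds in feasible trials.* Trial $j$ can pay only at step $t_j+L_j$. By Step 1, no later trial can pay before step $t_j+k_j/3+L_j$. Therefore
$$V^*_{\mu_F}(h_{t_j})\ge(1-\gamma)\gamma^{L_j-1}q^*_j,\qquad V^\pi_{\mu_F}(h_{t_j})\le(1-\gamma)\gamma^{L_j-1}q_j+\gamma^{L_j-1+k_j/3}.$$
Theorem 2, applied to the task $\mu_F$, gives
$$q_j\ge\frac W2q^*_j-\frac{\gamma^{k_j/3}}{1-\gamma}-\theta_j,\qquad\text{where }\theta_j:=\frac{\varepsilon_{t_j}\gamma^{-L_j}}{1-\gamma}. \tag{4}$$

Since $L_j=o(\log j)$, the sequence $\eta_j\gamma^{-L_j}$ is bounded. The times $t_j$ are distinct, so $\sum_j\eta_j\theta_j<\infty$ almost surely. The martingale $\sum_j\eta_j(X_j-q_j)$ converges almost surely because $\sum_j\eta_j^2<\infty$. Hence, almost surely, $W>0$ and the series with terms
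$$z_j:=\eta_j(X_j-q_j-\theta_j)$$
converges. We fix a history with these properties. The rest of the proof is deterministic.

*Step 3: the level reaches every sustainable rate.* Let $s$ be sustainable with constants $p$ and $D$. For large $j$ we have $k_j\ge D$, so $s_j\le s$ implies $q_j^*\ge p$. For large $j$ we also have $\gamma^{k_j/3}/(1-\gamma)+1/k_j\le Wp/4$. By (3) and (4), every large $j$ with $s_j\le s$ satisfies
$$s_{j+1}-s_j\ge\frac{Wp}4\eta_j+z_j. \tag{5}$$
The levels are bounded and $\sum_j\eta_j=\infty$, so $s_j>s$ infinitely often.

For a large $j$ with $s_j\le s$, let $i<j$ be the last index with $s_i>s$. Then $s_{i+1}\ge s-\eta_i$, and (5) gives
$$s_j\ge s-\eta_i+\sum_{l=i+1}^{j-1}z_l .$$
As $j\to\infty$, also $i\to\infty$, so the last two terms vanish. Thus $\liminf_js_j\ge s$.

*Step 4: the rewards follow the level.* The weights $\lambda_j:=L_j/\eta_j$ are nondecreasing, and $\lambda_J=o(J)$. Since $s_j+1\in[0,4]$, summation by parts gives $\sum_{j\le J}\lambda_j(s_{j+1}-s_j)\ge-4\lambda_J$. By (3),
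$$t_{J+1}\ge\sum_{j\le J}L_jX_j=\sum_{j\le J}k_j^2+\sum_{j\le J}\lambda_j(s_{j+1}-s_j)\ge\sum_{j\le J}k_j^2-o(J).$$
Let step $T$ belong to trial $J$. Then $T\ge t_{J+1}-L_J\ge\sum_{j\le J}k_j^2-o(J)$. As $k_j\to\infty$, it follows that $\sum_{j\le J}(k_j+3)=o(T)$.

Write $j(t)$ for the trial containing step $t$. Summing (2) over the trials gives
$$R(0,T)\ge\sum_{t\le T}s_{j(t)}-\sum_{j\le J}(k_j+3)=\sum_{t\le T}s_{j(t)}-o(T).$$
Hence $\rho\ge\liminf_js_j\ge s$. ∎

## 4 Consequences for AIXI

In the four corollaries below, $\pi$ is an arbitrary AIXI paid by the aspiration filter.

**Corollary 6 (Every AIXI Predicts Every Computable Sequence).** *Let the task reward a correct guess of the next bit of a computable sequence with $1$ and a wrong guess with $0$. The fraction of wrong guesses tends to $0$.*

*Proof.* The rate $1$ is sustainable with $p=1$ and $D=0$. ∎

No computable policy has this property, since a computable sequence can contradict each of its guesses. So the filter is not just steering AIXI into a fixed computable learning rule.

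The next corollary assumes neither stationarity nor finitely many states.

**Corollary 7 (Every AIXI Attains Every Guaranteed Rate).** *Suppose that for some $n$ and $v$, after every possible history some policy has expected reward at least $nv$ over the next $n$ steps. Then $\rho\ge v$ almost surely.*

*Proof.* Let $0\le s<v$, and concatenate such policies after $h_t$. By the Azuma–Hoeffding inequality, $R(t,ln)<sln$ has probability at most $e^{-2l(v-s)^2}$. Choose $l_0\ge1$ so that these bounds sum to at most $1/2$ over $l\ge l_0$. With probability at least $1/2$ we then have $R(t,m)\ge sm-l_0n$ for all $m$. So $s$ is sustainable. ∎

A *finite POMDP* has a hidden state $x_t$ in a finite set $S$. Given $x_t$ and $a_{t+1}$, a fixed kernel generates $(e_{t+1},x_{t+1})$. Mistakes may be irreversible, so, as is usual for asymptotic optimality, we compare the agent with an informed policy that takes over from the same history. Let $G^\pi(h)$ be the expectation of $\rho$ when $\pi$ acts in $\mu$ after $h$, and let $G^*:=\sup_\pi G^\pi$.

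**Corollary 8 (Every AIXI Succeeds in Every POMDP).** *In every computable finite POMDP, almost surely,*
$$\rho=\lim_{t\to\infty}G^*(h_t)\qquad\text{and}\qquad G^*(h_t)-G^\pi(h_t)\to0 .$$

*Proof.* A policy may take any action and continue nearly optimally after each percept. Hence $G^*(h_t)$ is a bounded supermartingale, and it converges almost surely to some $G_\infty$. We show that every $s\in[0,G_\infty)$ is sustainable.

Let $S_s$ be the set of states from which some policy achieves $\rho>s$ with positive probability. On the event $\rho>s$, the sequence $R(0,m)-sm$ is bounded below. Since $S$ is finite, there are $p>0$ and $D$ with the following property: from each $x\in S_s$, some policy $\pi_x$ keeps $R(0,m)\ge sm-D$ for all $m$ with probability at least $p$.

From states outside $S_s$, every policy has $\rho\le s$ almost surely. Therefore
$$G^*(h_t)\le s+\mathbb P(x_t\in S_s\mid h_t).$$
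So for large $t$, some $x\in S_s$ has posterior probability at least $(G_\infty-s)/(2|S|)$. Starting $\pi_x$ after $h_t$ shows that $q^*(h_t;s,D,L)\ge p(G_\infty-s)/(2|S|)$ for all $L$. Thus $s$ is sustainable.

Theorem 5 now gives $\rho\ge G_\infty$. By Lévy's martingale convergence theorem, $G^\pi(h_t)\to\rho$. Since $G^\pi\le G^*$, both claims follow. ∎

A finite MDP is *communicating* if every state can be reached from every other. Bandits are a special case. Every communicating MDP has an optimal gain $v$ and a function $b$ on states that satisfy
$$v+b(x)=\max_a\mathbb E[r_{t+1}+b(x_{t+1})\mid x_t=x,\ a_{t+1}=a]$$
(Puterman, 1994, Chs. 8–9). Consequently
$$M_m:=R(t,m)-vm+b(x_{t+m})-b(x_t) \tag{6}$$
is a supermartingale under every policy, and a martingale under a policy that attains the maximum. Its increments are bounded by $c:=1+\max b-\min b$.

**Corollary 9 (Every AIXI Succeeds in MDPs and Bandits).** *In every computable communicating MDP, $R(0,T)/T\to v$ almost surely.*

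*Proof.* Apply the strong law for martingales to (6). It shows that every policy has $\limsup_TR(0,T)/T\le v$ almost surely, and that $G^*\equiv v$. Corollary 8 gives $\rho=v$. ∎

**Remark 10 (Maximal Intelligence Has Objective Consequences).** The intelligence of a policy in the sense of Legg and Hutter (2007) is $V^\pi_\xi(h_0)$. Every history has positive weight under $\xi$, so a maximally intelligent policy is $\xi$-optimal at all histories consistent with it. Our proofs use optimality nowhere else. Hence Corollaries 6–9 hold for every policy that is maximally intelligent with respect to *some* UTM.

**Remark 11 (Payments Must Be Sparse).** Suppose a filter $F$ pays at least once in every $n$ consecutive steps on the constant reward stream $\frac12,\frac12,\dots$. Then Corollary 9 fails for $F$.

To see this, let $\mu$ be the bandit with deterministic rewards $\frac12$ and $1$, and let $\pi_0$ always pull the worse arm. Along its history in $\mu_F$, (1) gives $V^{\pi_0}_\xi\ge w(1-\gamma)\gamma^{n-1}$. By Leike and Hutter (2015, Sec. 3.2), for each $\varepsilon>0$ there is a universal mixture under which $\pi_0(h)$ is the only optimal action at every $h$ consistent with $\pi_0$ that has $V^{\pi_0}_\xi(h)>\varepsilon$. For small $\varepsilon$, the resulting AIXI never pulls the better arm.

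## 5 Good Utility Functions

So far the payments came from outside and were discounted geometrically. We now make them part of the agent's preferences.

A *utility function* is a sum $\sum_tg(r_1,\dots,r_t)$, where $g\ge0$ is computable and the series converges uniformly over reward sequences. Define
$$U^\pi_\xi(h_t):=\sum_{i\ge1}\xi^\pi[g(r_1,\dots,r_{t+i})\mid h_t].$$
A policy is *Bayes-optimal* if it maximizes $U^\pi_\xi(h)$ at every $h$. Such policies exist: by uniform convergence, any policy that is greedy for $\sup_\pi U^\pi_\xi$ is one. The choice $g=\gamma^tr_t$ gives AIXI. In this section the agent interacts with $\mu$ directly.

### 5.1 Weak Asymptotic Optimality

Fix a rational $\gamma\in(0,1)$. A policy is *weakly asymptotically optimal* in $\mu$ if the Cesàro means of $V^*_\mu(h_t)-V^\pi_\mu(h_t)$ tend to $0$. These are the ordinary discounted values of the original rewards.

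Divide time into episodes numbered $j=2,3,\dots$. The length $H_j$ of episode $j$ is the largest integer $H$ with $\gamma^{-(H-1)}\le\lfloor\log_2j\rfloor$. If the episode starts after step $t_j$, its *score* is
$$\sigma_j:=(1-\gamma)\sum_{i=1}^{H_j}\gamma^{i-1}r_{t_j+i}\in[0,1].$$
The *convex utility* is
$$\sum_{j\ge2}\frac{j^{\sigma_j}}{(j!)^2},$$
where each term is credited at the end of its episode. It is strictly increasing in every reward.

Let $n(T)$ be the number of episodes needed to cover $T$ steps. Since $H_j\sim\ln\ln j/\ln(1/\gamma)$, we have $n(T)=O(T/\log\log T)$.

**Theorem 12 (Bayes Can Be Weakly Asymptotically Optimal).** *Let $\pi$ be Bayes-optimal for the convex utility and any universal mixture. In every deterministic task $\mu$ and for all $T$,*
$$\sum_{t<T}\big(V^*_\mu(h_t)-V^\pi_\mu(h_t)\big)\le\frac{\log_2(1/w)+3}{1-\gamma}\;n(T).$$
*In particular, $\pi$ is weakly asymptotically optimal in all deterministic computable environments.*

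For the usual prior the numerator is $K(\mu)+3$, so the UTM enters as it does in Solomonoff's bound. The proof extends the argument of Hutter (2005, Sec. 6.2.2) for horizon one. The agent forgoes a much larger utility only on the advice of hypotheses that are then refuted, and their total weight is at most $1$.

*Proof.* There is a single true history. On it, $m_j:=\xi(h_{t_j})$ is nonincreasing and at most $1$. Let $\sigma_j^*$ be the best score achievable in $\mu$ after $h_{t_j}$, and let $\Delta_j:=\sigma_j^*-\sigma_j$. We bound
$$Z:=(j!)^2\,m_j\,U^\pi_\xi(h_{t_j})$$
from both sides.

The continuation in $\mu$ that scores $\sigma_j^*$ has $\xi$-weight at least $w$. As $\pi$ is Bayes-optimal, $Z\ge wj^{\sigma_j^*}$.

Under $\pi$, the true continuation through episode $j$ contributes $m_{j+1}j^{\sigma_j}\le j^{\sigma_j}$ to $Z$. The other continuations have total weight at most $m_j-m_{j+1}$, so they contribute at most $j(m_j-m_{j+1})$. All later episodes together contribute at most
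$$\sum_{l>j}l\,(j!/l!)^2\le\sum_{i\ge1}(j+1)^{-i}\le1.$$
Combining the two bounds and dividing by $j^{\sigma_j}\ge1$ gives
$$w\,j^{\Delta_j}\le2+j\,(m_j-m_{j+1}).$$
Over $j=2,\dots,n+1$, the right side sums to at most $2n+(n+1)\le4n$. By concavity of the logarithm,
$$\frac1n\sum_{j=2}^{n+1}\Delta_j\log_2j\le\log_2\frac4w. \tag{7}$$

Now let $t=t_j+i$ with $0\le i<H_j$. Following $\pi$ until step $t$ and then acting optimally in $\mu$ scores at most $\sigma^*_j$. Cutting a value off at the end of the episode lowers it by at most $\gamma^{H_j-i}$. Hence
$$\Delta_j\ge\gamma^i\big(V^*_\mu(h_t)-V^\pi_\mu(h_t)-\gamma^{H_j-i}\big).$$
The value gaps in episode $j$ therefore sum to at most
$$\sum_{i<H_j}\big(\gamma^{-i}\Delta_j+\gamma^{H_j-i}\big)\le\frac{\gamma^{-(H_j-1)}\Delta_j+1}{1-\gamma}\le\frac{\Delta_j\log_2j+1}{1-\gamma}.$$
Sum over the first $n(T)$ episodes and apply (7). ∎

### 5.2 Square-Root Regret

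Geometric discounting forced us to keep the trials of Section 3.2 very short. A utility function can discount by the number of the trial instead, which allows long trials and a fast search for the right level.

Divide time into epochs, where epoch $n\ge1$ has $4^n$ steps. Each epoch begins with level $s=1$ and *scale* $i=0$, and proceeds in *rounds*. A round repeats trials with level $s$, slack $n2^i$ and length $4^i$ until one succeeds or $n^2$ have failed.

- If a trial succeeds, the scale $i$ increases by $1$.
- If all $n^2$ trials fail, the round is *lost*. Then $s$ decreases by $2^{-i}$ and $i$ is reset to $0$.

The length of a trial is capped at the number of steps left in the epoch. A round still in progress at the end of the epoch is abandoned.

Number all trials consecutively, and let $X_j$ indicate the success of trial $j$. The *aspiration utility* is $\sum_jX_j/j!$, where each term is credited at the end of its trial. Every epoch contains a trial, so the series converges uniformly.

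Call $v\in[0,1]$ *weakly sustainable* on a history if there are $p>0$ and $B$ such that $q^*(h_t;v,B\sqrt L,L)\ge p$ for all $L$ and all large $t$. Sustainable rates in $[0,1]$ are weakly sustainable.

**Theorem 13 (The UTM Costs an Additive Constant).** *Let $\pi$ be Bayes-optimal for the aspiration utility and any universal mixture, and let $\mu$ be any task. Almost surely, for every weakly sustainable $v$ there is a $C<\infty$ such that for all $T$,*
$$R(0,T)\ge vT-2\sqrt T\,(2+\log_2T)^7-C .$$

The constant $C$ may depend on the UTM, the task, the history and $v$. The idea is that a lost round eventually certifies that the level is too high, so the level stays above $v$. While the level is far above $v$, the successes pay for the failures. Otherwise a lost round closes a substantial part of the gap.

*Proof.* Define $t_j$, $q_j$ and $q^*_j$ as in the proof of Theorem 5, using the parameters of the present trials.

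*Step 1: the agent succeeds in feasible trials.* Let $\kappa_t:=\mathbb E[\sum_{m>t}d_m\mid h_t]$. By Lemma 1(b) this is a nonnegative supermartingale whose expectation tends to $0$. So $\kappa_t\to0$ almost surely. Lemma 1(c), Bayes-optimality and $\sum_{l>j}j!/l!\le1/j$ give
$$Wq^*_j\le j!\,U^\pi_\xi(h_{t_j})\le2q_j+2\kappa_{t_j}+1/j. \tag{8}$$

*Step 2: the level stays above $v$.* Call a trial $j$ in epoch $n\ge2$ *promising* if $q_j\ge2/n$. By successive conditioning, the probability that a given round consists of $n^2$ promising failures is at most $(1-2/n)^{n^2}\le e^{-2n}$. Epoch $n$ has at most $4^n$ rounds, and $\sum_n4^ne^{-2n}<\infty$. By the Borel–Cantelli lemma, almost surely only finitely many rounds are of this kind. Fix a history on which this holds, $W>0$ and $\kappa_t\to0$.

Let $v$ be weakly sustainable with constants $p$ and $B$. If $n\ge B+1$ and $s\le v+2^{-i}$, then
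$$sm-n2^i\le vm-B2^i\qquad\text{for all }m\le4^i.$$
In a late epoch, a trial with $s\le v+2^{-i}$ therefore has $q_j^*\ge p$, and it is promising by (8). So there is an $n_0$ such that every lost round of an epoch $n\ge n_0$ satisfies
$$s-v>2^{-i}. \tag{9}$$
In particular, $s\ge v$ throughout these epochs.

*Step 3: the shortfall in one epoch.* Consider any initial segment of an epoch $n\ge n_0$, and split it into maximal *runs* of constant level. Every run except possibly the last ends with a lost round.

Take a run of $\ell$ steps with gap $\Delta:=s-v\ge0$, and let $I$ be the largest scale it uses. If $I\ge1$, the run contains an uncapped success at scale $I-1$. Hence in all cases $\ell\ge4^I/4$ and $I\le n$.

The run has at most $n^2$ trials at each scale $i\le I$. By (2), each of them falls short of the rate $s$ by at most $n2^i+1\le2n2^i$. With $A:=4n^3$, the *shortfall* of the run, meaning $v\ell$ minus its total reward, is therefore at most
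$$A2^I-\Delta\ell\le A2^I-\Delta4^I/4\le A2^n. \tag{10}$$

By (10), a positive shortfall requires $2^{-I}>\Delta/(4A)$. If such a run ends with a lost round, the gap shrinks to less than $(1-\frac1{4A})\Delta$, while (9) gives $\Delta>2^{-n}$. The gap is initially at most $1$ and never grows. So the number $N$ of these runs satisfies $(1-\frac1{4A})^{N-1}>2^{-n}$, which gives $N\le3An+1$.

Counting the last run as well, at most $4An$ runs have positive shortfall. The shortfall of the whole segment is thus at most $4An\cdot A2^n=64n^72^n$.

*Step 4: summing over epochs.* Let step $T$ lie in epoch $n$, and let $C$ be the total length of the epochs before $n_0$. Then $vT-R(0,T)\le C+128n^72^n$. Since $T\ge4^{n-1}$, we have $2^n\le2\sqrt T$ and $2n\le2+\log_2T$. This gives the claim. ∎

**Corollary 14 (Square-Root Regret for Every UTM).** *In every computable communicating MDP, the bound of Theorem 13 holds almost surely for the optimal gain $v$.*

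*Proof.* Under a policy for which (6) is a martingale, Kolmogorov's maximal inequality gives $\max_{m\le L}|M_m|<2c\sqrt L$ with probability at least $3/4$. Hence $q^*(h_t;v,3c\sqrt L,L)\ge3/4$, and $v$ is weakly sustainable. ∎

The exponent $1/2$ cannot be lowered for any agent. If rewards are fair coin flips regardless of the actions, the law of the iterated logarithm makes the shortfall exceed $\sqrt T$ infinitely often.

## 6 Discussion

### 6.1 Summary

A bad prior can cost a Bayesian agent a constant factor of its value, together with errors that die out. How much this matters depends on what the agent values. With raw discounted rewards, a constant factor can be almost everything. With the payments constructed here, it is asymptotically negligible.

| Class and criterion | Raw discounted rewards | This paper, for every UTM |
|---|---|---|
| Computable sequences, error rate | fails for some UTMs | tends to $0$ (filter, Corollary 6) |
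| Finite POMDPs, average reward | fails for some UTMs | asymptotically optimal (filter, Corollary 8) |
| Deterministic tasks, weak asymptotic optimality | fails | holds (convex utility, Theorem 12) |
| Communicating MDPs and bandits, regret | linear for some UTMs | $\tilde O(\sqrt T)$ (aspiration utility, Corollary 14) |

The middle column is due to Leike and Hutter (2015) and Orseau (2010).

### 6.2 The Choice of the Machine

None of these guarantees requires a natural UTM. The proofs use only the dominance (1), so they apply equally to a Bayesian mixture over any countable class that contains the true environment (the filtered one, in Sections 3.2 and 4). The machine still determines how long learning takes. The constant in Theorem 13 can be enormous, and the argument for Theorem 5 takes effect only when $k_j$, which grows like $\log\log j$, exceeds $4/(Wp)$.

### 6.3 Limits of Optimality

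Our guarantees measure the agent against what remains possible after its own history. They do not keep it out of traps, a danger shared by asymptotically optimal agents in general (Cohen et al., 2021). Theorem 12 cannot be strengthened to convergence at every step, since no deterministic policy achieves that in all deterministic computable environments (Lattimore and Hutter, 2011, Thm. 8).

Our results for stochastic tasks concern average reward. We have not obtained weak asymptotic optimality for discounted values in all stochastic tasks, where a convex utility also makes the agent favor gambles. One question therefore remains open: *is there a utility function of the rewards under which every Bayes-optimal agent with a universal prior is weakly asymptotically optimal in every computable stochastic environment?*

## A List of Notation

| Symbol | Meaning |
|---|---|
| $h_t$ | history after $t$ steps |
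| $R(t,m)$ | task reward in steps $t+1,\dots,t+m$ |
| $\rho$ | lower limit of the average task reward |
| $\mu$, $\mu_F$ | a task, and the same task paid through the filter $F$ |
| $\xi$, $w$ | universal mixture, and the constant in (1) |
| $W_t$, $W$ | posterior weight of the true environment, and its infimum |
| $d_t$ | one-step relative entropy of the true environment with respect to $\xi$ |
| $V$, $G$, $U$ | discounted value, average-reward value, expected utility |
| $s$, $D$, $L$ | level, slack and length of a trial |
| $X_j$ | success indicator of trial $j$ |
| $q_j$, $q_j^*$ | the agent's and the best possible success probability in trial $j$ |
| $\sigma_j$, $H_j$ | score and length of episode $j$ |
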